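# How Far Beyond Procrustes? Sharp Alignment Bounds for Balanced Low-Rank Factorizations and Tensor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The factors of a low-rank matrix are determined only up to an invertible transform. Their error is therefore measured either by balancing them and aligning them with the truth by a rotation, or by aligning them with an arbitrary invertible matrix. We ask how much smaller the second error can be. The answer is a factor of exactly $\sqrt2$, whatever the rank, the condition number and the size of the error. We derive this from an inequality for real reductive matrix groups, whose optimal constant can be read off the vertices of a polytope. For tensor networks with $N$ nodes and bond dimension $r$, the optimal constant is $\sqrt N$ on trees, including deep linear networks. It is $\sqrt{Nr}$ on graphs with one cycle, and exponential in $r$ on all other connected graphs. The same constant measures how well rebalancing approximates projection onto the balanced set. It also controls how far unregularized gradient descent can drift from that set.

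**Keywords:** low-rank factorization, Procrustes problem, balancedness, tensor networks, Kempf–Ness theorem

## 1 Introduction

Many algorithms estimate a rank-$r$ matrix $M_\star\in\mathbb R^{n_1\times n_2}$ through a product $M=XY^\top$ of two factors with $r$ columns. Stack the factors as $Z=[X;Y]$, and call $Z$ *balanced* if $X^\top X=Y^\top Y$. The compact singular value decomposition (SVD) $M_\star=U_\star\Sigma_\star V_\star^\top$ supplies the balanced ground truth
$$Z_\star=[X_\star;Y_\star]=[U_\star\Sigma_\star^{1/2};V_\star\Sigma_\star^{1/2}].$$

Since $[XP;YP^{-\top}]$ represents the same matrix for every invertible $P$, factors must be aligned before they are compared. Analyses that enforce balancedness, such as [2], use the Procrustes distance
$$\operatorname{dist}_{\mathcal O}(Z,Z_\star)=\min_{R\text{ orthogonal}}\|ZR-Z_\star\|_{\rm F}.\tag{1}$$
To analyze gradient descent without a balancing regularizer, Ma, Li and Chi [1] replaced it with
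$$\operatorname{dist}(Z,Z_\star)=\inf_{P\text{ invertible}}\sqrt{\|XP-X_\star\|_{\rm F}^2+\|YP^{-\top}-Y_\star\|_{\rm F}^2}.\tag{2}$$

### 1.1 Why is a comparison needed?

Let $Z^\natural$ be a balanced factorization of $XY^\top$, which is unique up to rotation. The quantity $\operatorname{dist}_{\mathcal O}(Z^\natural,Z_\star)$ defines a metric on matrices and is computed by SVDs. The quantity (2) is not symmetric in its arguments, and is defined by a nonconvex problem over a noncompact group. To interpret a guarantee stated in terms of (2), one needs to know how much error an invertible transform can hide.

Available tools give only a weak answer. Write $d=\operatorname{dist}(Z,Z_\star)$. Expanding the product gives $\|M-M_\star\|_{\rm F}\le\sqrt{2\sigma_{\max}}\,d+d^2/2$. The perturbation bounds of [2], [5] take the form $\operatorname{dist}_{\mathcal O}(Z^\natural,Z_\star)\lesssim\|M-M_\star\|_{\rm F}/\sqrt{\sigma_{\min}}$. Together they compare the two distances within a factor of order $\sqrt\kappa+d/\sqrt{\sigma_{\min}}$. One cannot appeal to Lipschitz continuity of rebalancing either: the scalar map $(x,y)\mapsto\sqrt{|xy|}$ is not Lipschitz near $(0,1)$.

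### 1.2 This paper: how much can invertible alignment gain?

We show that the loss in the above argument is an artifact. Our main finding is the following.

> *Rebalancing multiplies the distance to any balanced point by at most a constant. For a product of $N$ matrices the best constant is $\sqrt N$. For a tensor network it is dimension-free exactly when the network has no cycle.*

The proof diagonalizes the balancing transform. In that basis, balancedness becomes a system of linear equations on squared row norms, and we exhibit explicit multipliers that certify the bound row by row.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The $j$th largest singular value is $\sigma_j(\cdot)$. We set $\sigma_{\max}=\sigma_1(M_\star)$, $\sigma_{\min}=\sigma_r(M_\star)$ and $\kappa=\sigma_{\max}/\sigma_{\min}$. Finally, $[r]=\{1,\dots,r\}$ and $[H,H']=HH'-H'H$. Horizontal concatenation is written $(A\mid B)$.

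## 2 Main Results

### 2.1 Low-rank matrices

**Theorem 1.** *Every $Z\in\mathbb R^{(n_1+n_2)\times r}$ satisfies*
$$\operatorname{dist}(Z,Z_\star)\le\operatorname{dist}_{\mathcal O}(Z^\natural,Z_\star)\le\sqrt2\,\operatorname{dist}(Z,Z_\star).$$
*The constant $\sqrt2$ is optimal for every $Z_\star$. If $\operatorname{dist}(Z,Z_\star)<\epsilon\sqrt{\sigma_{\min}}$ with $\epsilon<1$, it may be replaced by $\big(\frac{1+\epsilon}{1-\epsilon}\big)^{1/4}$.*

Thus every guarantee in the distance (2) is also a Procrustes guarantee for the rebalanced factors. Moreover, balancing followed by a rotation solves the alignment problem of [1] within a factor $\sqrt2$.

### 2.2 The optimal constant for a general group

Let $G$ be a real reductive group of $n\times n$ matrices. We use only the following standard properties:

- $G=K\exp(\mathfrak p)$, where $K$ is a compact group of orthogonal matrices and $\mathfrak p\ne\{0\}$ is a linear space of symmetric matrices;
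- $RHR^\top\in\mathfrak p$ and $\exp([H,H'])\in K$ for all $R\in K$ and $H,H'\in\mathfrak p$.

The group acts on $\mathbb R^{n\times k}$ by left multiplication. The analogues of (2) and (1) are
$$d_G(W,B)=\inf_{g\in G}\|gW-B\|_{\rm F},\qquad d_K(W,B)=\min_{R\in K}\|RW-B\|_{\rm F}.$$
We call $W$ *balanced* if $\langle HW,W\rangle=0$ for all $H\in\mathfrak p$.

Fix a maximal subspace $\mathfrak a\subseteq\mathfrak p$ of commuting matrices, and choose orthonormal coordinates in which they are all diagonal.

**Definition 1.** The *balancing polytope* is
$$\Lambda=\Big\{\lambda\in\mathbb R^n:\ \lambda\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_iH_{ii}=0\text{ for all }H\in\mathfrak a\Big\}.$$
We denote by $1/L$ the smallest positive coordinate among all vertices of $\Lambda$.

We assume throughout that $\Lambda$ contains a point $\lambda^\circ$ with all coordinates positive. This holds in every example below. It forces $L\ge2$: some vertex gives positive weight to a coordinate on which $\mathfrak a$ does not vanish, and that vertex needs a second positive coordinate.

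**Theorem 2.** *For every $W\in\mathbb R^{n\times k}$, the closure of $GW$ contains a balanced matrix $W^\natural$, of norm $\inf_g\|gW\|_{\rm F}$, such that for every balanced $B$,*
$$\|W^\natural-B\|_{\rm F}\le\sqrt L\,\|W-B\|_{\rm F},\tag{3}$$
$$d_G(W,B)\le d_K(W^\natural,B)\le\sqrt L\,d_G(W,B),\tag{4}$$
$$\|W-W^\natural\|_{\rm F}^2\le\|W\|_{\rm F}^2-\|W^\natural\|_{\rm F}^2\le L\,\|W-B\|_{\rm F}^2.\tag{5}$$
*If $k\ge n$, then $L$ cannot be decreased in any of (3)–(5). For (4) this remains true when $W$ and $B$ are both balanced and of rank $n$.*

By (4), all balanced points in the closure of $GW$ lie in $KW^\natural$. By (5), rebalancing is a $\sqrt L$-approximate projection onto the set of balanced matrices. In many cases the vertices of $\Lambda$ are familiar objects.

| Action | Vertices of $\Lambda$ | $L$ |
|---|---|---|
| Indefinite orthogonal or symplectic group | uniform on one coordinate or on a pair | $2$ |
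| $\mathrm{SL}(n)$ on $\mathbb R^n$ | the uniform distribution | $n$ |
| Simultaneous similarity of real or complex $d\times d$ matrices | uniform on a directed cycle in $[d]$ | $d$ |
| Neuron rescaling in a fully connected ReLU network of depth $N$ | uniform on a path from an input or bias to an output | $N$ |

In the last two rows, the equations defining $\Lambda$ express conservation of flow, and the vertices come from the usual decomposition into cycles or paths.

### 2.3 Tensor networks

Let $\Gamma$ be a connected graph with $N\ge2$ nodes and edge set $E$. Parallel edges are allowed and self-loops are not. Node $v$ holds a matrix $W_v$ whose rows are indexed by the labelings of its incident edges with elements of $[r]$. Its number of columns is the physical dimension at $v$. Pad the blocks with zero columns and stack them into $W$.

Orient the edges arbitrarily. A family $(P_e)_{e\in E}$ of invertible $r\times r$ matrices acts on the index of edge $e$ by $P_e$ at its head and by $P_e^{-\top}$ at its tail. This preserves the contracted tensor. Orthogonal $P_e$ give $K$, symmetric generators give $\mathfrak p$, and diagonal generators give $\mathfrak a$. A network is balanced when, on each edge, the two endpoint tensors have the same $r\times r$ Gram matrix along that edge. A single edge with blocks $X^\top$ and $Y^\top$ recovers (1) and (2).

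**Theorem 3.** *Let $\Delta$ be the maximum degree of $\Gamma$.*

1. *If $\Gamma$ is a tree, then $L=N$, even if the bond dimension varies from edge to edge.*
2. *If $\Gamma$ has exactly one cycle, then $L=Nr$.*
3. *Otherwise, for $r\ge2$,*
$$N\,2^{\lfloor r/2\rfloor}\le L\le(\Delta+1)^{(r|E|+1)/2}.$$

The first case covers deep linear networks, tensor trains, and Tucker and hierarchical Tucker decompositions. The second covers tensor rings. In the third case, with large enough physical dimensions, invertible alignment can beat every orthogonal alignment by a factor exponential in $r$. This happens even between balanced networks whose blocks all have full row rank.

For paths we obtain two perturbation bounds. Here balancedness means $W_{i+1}^\top W_{i+1}=W_iW_i^\top$ for $i<N$.

**Corollary 1.** *Let $M=W_N\cdots W_1$ and $M_\star=B_N\cdots B_1$ be factorizations of the same shape with inner dimensions $r$. If the second is balanced, then*
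$$\sum_j\Big(\sigma_j(M)^{1/N}-\sigma_j(M_\star)^{1/N}\Big)^2\le\sum_{i=1}^N\|W_i-B_i\|_{\rm F}^2.\tag{6}$$
*If in addition $M_\star$ has rank $r$, then*
$$d_K(W^\natural,B)^2\le(1+\sqrt2)\,N\,\sigma_{\min}^{2/N-2}\,\|M-M_\star\|_{\rm F}^2.\tag{7}$$

Equality holds in (6) when $W$ is obtained from $B$ by zeroing one layer. Deleting the smallest singular component of $M_\star$ shows that (7) is optimal up to the factor $1+\sqrt2$.

### 2.4 Balancedness along gradient descent

It is shown in [1] that gradient descent for matrix sensing stays nearly balanced inside a basin of attraction. The polytope $\Lambda$ gives a bound of this type that needs no basin and applies to any invariant loss.

**Theorem 4.** *Let $f$ be a differentiable $G$-invariant function of a tensor network. Let $W^{t+1}=W^t-\eta\nabla f(W^t)$, where $W^0$ is balanced. Then for every $T$,*
$$\|W^T-(W^T)^\natural\|_{\rm F}^2\le(N-1)(L-1)\sum_{t<T}\|W^{t+1}-W^t\|_{\rm F}^2.$$

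Suppose $f\ge0$ and each step decreases $f$ by at least $\frac\eta2\|\nabla f(W^t)\|_{\rm F}^2$. Then the sum is at most $2\eta f(W^0)$. For matrices, Theorem 1 now bounds the Procrustes error of the iterates themselves:
$$\operatorname{dist}_{\mathcal O}(Z^T,Z_\star)\le\sqrt2\,\operatorname{dist}(Z^T,Z_\star)+\sqrt{2\eta f(Z^0)}.$$

## 3 Related Work

The distance (2) and its weighted variants drive the convergence analyses of [1], [3], [4]. Lemma 1 of [1] shows that a well-conditioned transform with a small residual is close to the optimal one. It does not produce a good rotation from a good invertible transform. Elser [6] gave iterative schemes for projecting onto the factorizations of a given matrix. We know of no earlier global comparison of (1) and (2) with an absolute constant.

That an orbit closure contains exactly one $K$-orbit of balanced points is the Kempf–Ness theorem [7]; see [8], [9] for real groups. Inequality (4) is a sharp quantitative form of this uniqueness. Lindsey and Menon [10] applied the Kempf–Ness theorem to deep linear networks. Acuaviva et al. [11] used it to define the minimal canonical form of a tensor network, which is our $W^\natural$. They also relate several measures of error in computing that form. The elementary first inequality in (5) is of this kind, and we claim no novelty for it.

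The closest precedents for our constants come from matrix analysis. When a single complex $d\times d$ matrix is transformed by similarity, balanced means normal. Inequality (3), combined with the Hoffman–Wielandt theorem [12], then gives Sun's $\sqrt d$ bound on the eigenvalues of a perturbed normal matrix [13]. Inequality (5) gives László's bound relating the departure from normality to the distance to normality [14]. For a product of scalars, (5) is an inequality of Kober [15]. Theorem 2 extends these results to general groups and identifies the optimal constant. Our Lemma 2 is a Jensen inequality for half-convex functions, in the spirit of [16].

For tensor networks, $N\Lambda$ is a local marginal polytope in the sense of graphical models. Its integrality on trees is classical [17], and Průša and Werner [18] showed that on general graphs it can encode arbitrary linear programs. Related exponential phenomena are known for weight margins [19] and for the invariants of higher-dimensional networks [11].

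The conservation of Gram differences under gradient flow appears in [20], [21]. Theorem 4 starts from the discrete form of that law. It converts the law into a distance bound that involves no singular values.

## 4 Proofs of the Main Results

We first reduce balancedness to a statement about rows. A warm-up then treats matrices near the ground truth and explains the multipliers used for Theorem 2. Tensor networks and gradient descent come last. The lemmas are proved in the appendices.

### 4.1 Reduction to rows

**Lemma 1.**

(a) *For each $H\in\mathfrak p$ there is $R\in K$ with $RHR^\top\in\mathfrak a$.*

(b) *If $A$ is balanced, then so is $RA$ for all $R\in K$. The vector of squared row norms of $A$ is a nonnegative combination of vertices of $\Lambda$.*

(c) *For every $\lambda\in\Lambda$, the matrix $\operatorname{diag}(\sqrt\lambda)$ is balanced.*

### 4.2 A warm-up: matrices near the ground truth

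We prove the last claim of Theorem 1. For vectors $a,b$ and $p>0$,
$$p^{-1}\|pa-b\|^2=\|a-b\|^2+(p-1)\|a\|^2+(p^{-1}-1)\|b\|^2.\tag{8}$$

Replace $Z$ by any point of its orbit with $\|Z-Z_\star\|_{\rm F}<\epsilon\sqrt{\sigma_{\min}}$. Both factors then have full column rank, so $P^2Y^\top YP^2=X^\top X$ has a positive definite solution $P$. The pair $Z^\natural=[XP^{-1};YP]$ is balanced. Rotating $Z$, $Z^\natural$ and $Z_\star$ together, we may assume $P=\operatorname{diag}(p_j)$.

The $j$th columns satisfy
$$x_j=p_jx_j^\natural,\qquad y_j=p_j^{-1}y_j^\natural,\qquad\|x_j^\natural\|=\|y_j^\natural\|,\qquad\|x_{\star j}\|=\|y_{\star j}\|\ge\sqrt{\sigma_{\min}}.$$
Apply (8) to both columns. The extra terms add up to $(p_j+p_j^{-1}-2)(\|x_j^\natural\|^2+\|x_{\star j}\|^2)\ge0$. Hence
$$\|Z^\natural-Z_\star\|_{\rm F}^2\le\max_j\max\{p_j,p_j^{-1}\}\,\|Z-Z_\star\|_{\rm F}^2.$$
Also $p_j^2=\|x_j\|/\|y_j\|$ lies between $\frac{1-\epsilon}{1+\epsilon}$ and $\frac{1+\epsilon}{1-\epsilon}$. Taking the infimum over the orbit proves the claim.

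Far from the ground truth, the weight $p^{-1}$ in (8) is unbounded. We therefore keep the multipliers $p-1$ and $p^{-1}-1$ for $p=e^h\ge1$, and change them for $p<1$. Put $m=L-1\ge1$ and define
$$\varphi(h)=\begin{cases}e^h-1,&h\ge0,\\ m(1-e^{-h/m}),&h<0,\end{cases}\qquad\psi(h)=\begin{cases}e^{-h}-1,&h\ge0,\\ m(1-e^{h/m}),&h<0,\end{cases}$$
$$\chi(h)=\frac{L(1-e^{2h})}{1+me^{2h}}.$$

**Lemma 2 (Averaging).** *Let $\lambda$ be a probability vector whose positive entries are at least $1/L$, and suppose $\sum_i\lambda_ih_i=0$. Then $\sum_i\lambda_iF(h_i)\ge0$ for each $F\in\{\varphi,\psi,\chi\}$.*

**Lemma 3 (Row inequalities).** *For all vectors $a,b$ and all $h\in\mathbb R$,*
$$L\|e^ha-b\|^2-\|a-b\|^2\ge\varphi(h)\|a\|^2+\psi(h)\|b\|^2,\tag{9}$$
$$L\|e^ha-b\|^2-(e^{2h}-1)\|a\|^2\ge\chi(h)\|b\|^2.\tag{10}$$

### 4.3 Proof of Theorem 2

**When the orbit contains a balanced point.** Let $A$ and $B$ be balanced, let $H\in\mathfrak p$, and put $W=e^HA$. We claim that
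$$\|A-B\|_{\rm F}^2\le L\|W-B\|_{\rm F}^2,\qquad\|W-A\|_{\rm F}^2\le\|W\|_{\rm F}^2-\|A\|_{\rm F}^2\le L\|W-B\|_{\rm F}^2.\tag{11}$$

By Lemma 1 we may multiply $A$, $B$ and $W$ by a common element of $K$ and assume $H=\operatorname{diag}(h)\in\mathfrak a$. Let $a_i$ and $b_i$ be the rows of $A$ and $B$. Lemma 2 applies to every vertex of $\Lambda$. By Lemma 1(b), the three sums
$$\sum_i\varphi(h_i)\|a_i\|^2,\qquad\sum_i\psi(h_i)\|b_i\|^2,\qquad\sum_i\chi(h_i)\|b_i\|^2$$
are therefore nonnegative. Summing (9) and (10) over the rows gives the two bounds in (11) that involve $L$. The remaining bound follows from
$$\|W\|_{\rm F}^2-\|A\|_{\rm F}^2-\|W-A\|_{\rm F}^2=2\sum_i(e^{h_i}-1)\|a_i\|^2\ge2\sum_ih_i\|a_i\|^2=0.$$

**Arbitrary orbits.** Given $W$ and $\delta>0$, let $W_\delta=(W\mid\delta I_n)$. By Lemma 1(a), the eigenvalues of any $H\in\mathfrak p$, suitably ordered, have $\lambda^\circ$-weighted mean zero. The largest is thus at least $\|H\|\min_i\lambda_i^\circ$. It follows that $H\mapsto\|e^HW_\delta\|_{\rm F}$ is coercive on $\mathfrak p$, and so has a minimizer $H_\delta$.

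Since $G=K\exp(\mathfrak p)$, the matrix $A_\delta=e^{H_\delta}W_\delta$ has the least norm in $GW_\delta$. Differentiating $\|e^{tH}A_\delta\|_{\rm F}^2$ at $t=0$ shows that $A_\delta$ is balanced.

Let $\nu=\inf_g\|gW\|_{\rm F}$. Comparing $A_\delta$ with $gW_\delta$ for fixed $g$ gives $\limsup_{\delta\to0}\|A_\delta\|_{\rm F}\le\nu$. The first block of $A_\delta$ has norm at least $\nu$, so the second block tends to zero. Along a subsequence, $A_\delta\to(W^\natural\mid0)$. The limit $W^\natural$ is balanced, has norm $\nu$, and lies in the closure of $GW$.

Apply (11) to $W_\delta=e^{-H_\delta}A_\delta$ and $(B\mid0)$, and pass to the limit. This proves (3) and (5).

Next, fix $g\in G$ and write $ge^{-H_\delta}=Re^H$ with $R\in K$ and $H\in\mathfrak p$. Applying (11) to $e^HA_\delta$ and the balanced matrix $R^\top(B\mid0)$ gives
$$d_K\big(A_\delta,(B\mid0)\big)\le\sqrt L\,\|gW_\delta-(B\mid0)\|_{\rm F}.$$
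Letting $\delta\to0$ and then taking the infimum over $g$ gives the upper bound in (4). The lower bound holds because $KW^\natural$ lies in the closure of $GW$.

**Optimality.** It suffices to take $k=n$. Choose a vertex $\lambda$ with $\lambda_j=1/L$, and let $S$ be its support. The matrix $B=\operatorname{diag}(\sqrt\lambda)$ is balanced and has unit Frobenius norm.

The vectors $(H_{ii})_{i\in S}$, for $H\in\mathfrak a$, fill the hyperplane of $\mathbb R^S$ orthogonal to $\lambda$. Otherwise they would all be orthogonal to some $c\in\mathbb R^S$ not proportional to $\lambda$. Then $\lambda\pm\tau(c-(\sum_ic_i)\lambda)\in\Lambda$ for small $\tau$, which is impossible at a vertex. So there is $H\in\mathfrak a$ with $H_{jj}=-(L-1)$ and $H_{ii}=1$ on $S\setminus\{j\}$.

Let $W$ be $B$ with row $j$ set to zero. Then $e^{-tH}W=e^{-t}W\to0$, so $W^\natural=0$. Since $\|W-B\|_{\rm F}^2=1/L$, equality holds in (3) and in the upper bound of (4). Furthermore,
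$$\|W\|_{\rm F}^2=1-\tfrac1L=L\,\big\|W-(1-\tfrac1L)B\big\|_{\rm F}^2,$$
so equality holds throughout (5) for the balanced matrix $(1-\frac1L)B$.

Finally, $e^{tH}(e^{-t}B)$ is $B$ with row $j$ multiplied by $e^{-Lt}$. Hence for $t>0$,
$$d_G(e^{-t}B,B)\le L^{-1/2},\qquad d_K(e^{-t}B,B)=1-e^{-t}.$$
As $\delta\to0$, these two matrices are the limits of the invertible balanced matrices $\operatorname{diag}(\sqrt{e^{-2t}\lambda+\delta\lambda^\circ})$ and $\operatorname{diag}(\sqrt{\lambda+\delta\lambda^\circ})$. Since $d_K$ is continuous and $d_G$ is upper semicontinuous, the last claim follows by taking $t$ large. ∎

### 4.4 Analysis for tensor networks

**Proof of Theorem 3.** A point of $\Lambda$ assigns a mass $\lambda_v(x)$ to each node $v$ and each labeling $x$ of its incident edges. The equations say that the two ends of every edge have the same marginal on its label. By connectedness each node has mass $1/N$. Uniform distributions give a point $\lambda^\circ$ with positive coordinates.

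We use the fact that $\lambda\in\Lambda$ is a vertex if and only if no other point of $\Lambda$ has its support inside that of $\lambda$.

*Trees.* Let $\lambda$ be a vertex. Sample the labels at a root $v$ from $N\lambda_v$. Then sample those at each child conditionally on the label of the edge to its parent. This gives a random labeling of all edges with node marginals $N\lambda_v$. Any outcome selects $N$ rows in the support of $\lambda$, and the uniform distribution on these rows belongs to $\Lambda$. It must equal $\lambda$, so $L=N$.

*One cycle, upper bound.* Let $\lambda$ be a vertex. Cut an edge of the cycle, and give its two ends separate labels $s$ and $t$. The same sampling gives a random labeling in which $s$ and $t$ have the same law. Regard each outcome as an arc $s\to t$ on $[r]$. The probabilities form a circulation, so its support contains a directed cycle with $q\le r$ arcs. Averaging these $q$ labelings gives a point of $\Lambda$ supported inside the support of $\lambda$. Hence all coordinates of $\lambda$ are multiples of $1/(Nq)$, and $L\le Nr$.

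*Lower bounds.* Fix a spanning tree and a set $\mathcal Z$ of at most $r$ labels. For each $z\in\mathcal Z$, select one row at every node as follows. Tree edges carry the label $z$. One or two designated edges $e$ outside the tree carry $s_e(z)$ at one end and $t_e(z)$ at the other. All remaining edges carry a fixed label.

A point of $\Lambda$ supported on these rows gives mass $\mu(z)/N$ to the row selected by $z$ at each node. Here $\mu$ is any distribution under which $s_e(z)$ and $t_e(z)$ have the same law for each designated edge. If there is exactly one such $\mu$, we have found a vertex.

With one cycle, take $\mathcal Z=\mathbb Z/r\mathbb Z$, $s(z)=z$ and $t(z)=z+1$. This forces $\mu$ to be uniform, so $L\ge Nr$.

With more cycles, there are two edges outside the tree. Take $q=\lfloor r/2\rfloor$ and $\mathcal Z=[q]\times\{0,1\}$. On the first edge use $s(j,b)=(j,b)$ and $t(j,b)=(j,1-b)$. This forces $\mu(j,0)=\mu(j,1)=:\mu_j$. On the second edge use
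$$s'(j,b)=j,\qquad t'(j,b)=\begin{cases}j-1,&j\ge2\text{ and }b=0,\\ q,&\text{otherwise.}\end{cases}$$
Each label $j<q$ gives the equation $2\mu_j=\mu_{j+1}$, and the equation for label $q$ follows from the total mass. The unique solution has $\mu_1=1/(2^{q+1}-2)$. Thus $L\ge N(2^{q+1}-2)\ge N2^q$.

*General upper bound.* The positive coordinates of a vertex solve a nonsingular integer system of order at most $r|E|+1$. Each column has at most $\Delta+1$ nonzero entries, all equal to $\pm1$. Cramer's rule and Hadamard's inequality give the stated bound. ∎

**Balanced products.** We record the standard fact that a balanced factorization $M=A_N\cdots A_1$ is determined by $M$ up to $K$.

Balancedness gives $M^\top M=(A_1^\top A_1)^N$. Let $D=\operatorname{diag}(\sigma_j(M)^{1/N})_{j\le r}$. Let $V$ hold the corresponding right singular vectors, with zero columns where $\sigma_j(M)=0$. Successive orthogonal transforms make $A_1=DV^\top$ and $A_2=\dots=A_{N-1}=D$. The equations $A_N^\top A_N=D^2$ and $A_ND^{N-1}V^\top=M$ then determine $A_N$. In particular, every layer has the singular values $\sigma_j(M)^{1/N}$.

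**Proof of Theorem 1.** The two-sided bound is (4) for a single edge, where $L=2$. The local claim was proved in Section 4.2. For optimality, take $Z=\tau Z_\star$ with $0<\tau<1$, and use $P=\tau^{-1}I$ in (2). Then
$$\operatorname{dist}(Z,Z_\star)\le\frac{1-\tau^2}{\sqrt2}\|Z_\star\|_{\rm F},\qquad\operatorname{dist}_{\mathcal O}(Z^\natural,Z_\star)=(1-\tau)\|Z_\star\|_{\rm F}.$$
Let $\tau\to0$. ∎

**Proof of Corollary 1.** Mirsky's inequality [22] states that $\sum_j(\sigma_j(A)-\sigma_j(A'))^2\le\|A-A'\|_{\rm F}^2$. Applied to each layer, it shows that $\|W^\natural-B\|_{\rm F}^2$ is at least $N$ times the left side of (6). Now use (3) with $L=N$.

For (7), write $M=XY^\top$ with factors having $r$ columns. Tong, Ma and Chi [3, Appendix A] proved that for any such factors,
$$\inf_{Q\text{ invertible}}\|(XQ-X_\star)\Sigma_\star^{1/2}\|_{\rm F}^2+\|(YQ^{-\top}-Y_\star)\Sigma_\star^{1/2}\|_{\rm F}^2\le(1+\sqrt2)\|M-M_\star\|_{\rm F}^2.\tag{12}$$
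Up to $K$, we have $B_N=U_\star\Sigma_\star^{1/N}$ and $B_1=\Sigma_\star^{1/N}V_\star^\top$, with middle layers $\Sigma_\star^{1/N}$. Keep the middle layers, and replace the outer ones by
$$W_N'=XQ\Sigma_\star^{1/N-1/2},\qquad W_1'=\Sigma_\star^{1/N-1/2}Q^{-1}Y^\top.$$
The network $W'$ has product $M$, so $(W')^\natural\in KW^\natural$. Also $\|W'-B\|_{\rm F}^2$ is at most $\sigma_{\min}^{2/N-2}$ times the objective in (12). Apply (3) to $W'$ and take the infimum over $Q$. ∎

### 4.5 Analysis for gradient descent

**Proof of Theorem 4.** Put $S^t=W^{t+1}-W^t$. Invariance of $f$ gives $\langle S^t,HW^t\rangle=0$ for all $H\in\mathfrak p$. Since $W^0$ is balanced,
$$\langle HW^T,W^T\rangle=\sum_{t<T}\langle HS^t,S^t\rangle\qquad\text{for all }H\in\mathfrak p.\tag{13}$$

Fix $H\in\mathfrak p$, and choose $R\in K$ with $RHR^\top=\operatorname{diag}(h)\in\mathfrak a$. Let $w$ be the vector of squared row norms of $RW^T$. Let $s$ be the sum of the corresponding vectors for the matrices $RS^t$. By (13), $w-s$ is orthogonal to the diagonal of every element of $\mathfrak a$.

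For each row $i$, extend its labels to all edges of $\Gamma$. Let $\ell^i\in\{0,1\}^n$ indicate the $N$ rows selected, so that $\ell^i/N\in\Lambda$. Set $u=\sum_is_i\ell^i-s$. Then $u\ge0$ and $\sum_iu_i=(N-1)\sum_is_i$. Moreover $w+u$ is a nonnegative multiple of a point of $\Lambda$, so $w+u=\sum_\lambda\alpha_\lambda\lambda$, where $\lambda$ runs over the vertices and $\alpha_\lambda\ge0$.

Put $\theta_i=u_i/(w_i+u_i)$, with $0/0=0$. For a vertex $\lambda$, let $j$ maximize $\theta_i$ over its support. Jensen's inequality gives $\sum_i\lambda_i(1-e^{2h_i})\le0$. Therefore
$$\sum_i\lambda_i(1-\theta_i)(1-e^{2h_i})\le\sum_i\lambda_i(\theta_j-\theta_i)(1-e^{2h_i})\le(1-\lambda_j)\theta_j\le(L-1)\sum_i\lambda_i\theta_i,$$
where the last step uses $\lambda_j\ge1/L$. Multiplying by $\alpha_\lambda$ and summing gives
$$\|W^T\|_{\rm F}^2-\|e^HW^T\|_{\rm F}^2\le(L-1)\sum_iu_i=(L-1)(N-1)\sum_{t<T}\|S^t\|_{\rm F}^2.$$
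Take the supremum over $H$ and apply the first inequality in (5). ∎

## 5 Conclusions

Once low-rank factors are balanced, invertible alignment improves on Procrustes alignment by at most $\sqrt2$. For a general group the optimal factor is determined by the balancing polytope. For tensor networks its growth with the bond dimension depends on whether the graph has no cycle, one cycle, or more. Two questions remain open.

- *Other norms.* Our multipliers rely on the Frobenius norm being a sum over rows. We do not know the optimal constants in the spectral norm.
- *Graphs with many cycles.* Theorem 3 gives $L=2^{\Theta(r)}$ for each fixed graph with more than one cycle. It does not determine how the exponent grows with the size of the graph.

## Appendix A: Proof of Lemma 1

These facts are standard, and we include the short arguments. Choose a generic $D\in\mathfrak a$, so that $D_{ii}=D_{jj}$ only if $H_{ii}=H_{jj}$ for all $H\in\mathfrak a$. An element of $\mathfrak p$ that commutes with $D$ then commutes with all of $\mathfrak a$, and by maximality belongs to $\mathfrak a$.

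(a) Choose $R\in K$ to maximize $\langle RHR^\top,D\rangle$. Put $H'=RHR^\top$ and $\Omega=[D,H']$. Then $e^{t\Omega}\in K$ for all $t$. The derivative of $\langle e^{t\Omega}H'e^{-t\Omega},D\rangle$ at zero is $\|\Omega\|_{\rm F}^2$, and it must vanish. Hence $H'\in\mathfrak a$.

(b) The first claim follows from $R^\top\mathfrak pR=\mathfrak p$. Testing balancedness against $\mathfrak a$ shows that the squared row norms form a nonnegative multiple of a point of $\Lambda$. This gives the second claim.

(c) Let $H\in\mathfrak p$ and $\Omega=[D,H]$. Differentiating $e^{t\Omega}De^{-t\Omega}\in\mathfrak p$ shows that the map $H\mapsto[D,[D,H]]$ preserves $\mathfrak p$. This map multiplies entry $(i,j)$ by $(D_{ii}-D_{jj})^2$. A suitable polynomial in it keeps the entries with $D_{ii}=D_{jj}$ and deletes the rest. The resulting matrix lies in $\mathfrak p$ and commutes with $D$, so it lies in $\mathfrak a$. It has the same diagonal as $H$, and hence $\sum_i\lambda_iH_{ii}=0$. ∎

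## Appendix B: Proof of Lemma 2

Restrict to the support of $\lambda$ and put $c_i=L\lambda_i$. Then $c_i\ge1$, $\sum_ic_i=L$ and $\sum_ic_ih_i=0$.

Let $F$ be $\varphi$ or $\psi$. It is convex on $[0,\infty)$, vanishes at zero, and satisfies $F(-x)=-mF(x/m)$ for $x>0$. We may assume $h\ne0$. Put
$$\rho=\sum_{h_i>0}c_ih_i=\sum_{h_i<0}c_i|h_i|>0.$$
Some $h_i$ is negative, so the positive ones have total weight at most $m$. Jensen's inequality, with any missing weight placed at zero, gives
$$\sum_{h_i>0}c_iF(h_i)\ge mF(\rho/m).$$
If $h_i<0$, then $|h_i|\le\rho$ because $c_i\ge1$. Convexity gives $F(|h_i|/m)\le(|h_i|/\rho)F(\rho/m)$, and so
$$\sum_{h_i<0}c_iF(h_i)\ge-mF(\rho/m).$$
Adding the two bounds proves the claim for $\varphi$ and $\psi$.

For $\chi$, put $x_i=1/(1+me^{2h_i})$, so that $\chi(h_i)=\frac Lm(Lx_i-1)$. We must show $\sum_ic_ix_i\ge1$, a weighted form of a well-known elementary inequality. Suppose it fails, and put $\Pi=\prod_jx_j^{c_j}$. The weighted arithmetic–geometric mean inequality gives
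$$me^{2h_i}x_i=1-x_i>(c_i-1)x_i+\sum_{j\ne i}c_jx_j\ge m(\Pi/x_i)^{1/m}.$$
Thus $e^{2mh_i}>\Pi/x_i^L$. Raising this to the power $c_i$ and multiplying over $i$ gives $1>1$, a contradiction. ∎

## Appendix C: Proof of Lemma 3

Put $p=e^h$. The difference between the two sides of (9) is
$$\alpha\|a\|^2-2(Lp-1)\langle a,b\rangle+\beta\|b\|^2,\qquad\alpha=Lp^2-1-\varphi(h),\quad\beta=m-\psi(h).$$
It suffices to show that $\beta>0$ and $\alpha\beta\ge(Lp-1)^2$.

If $p\ge1$, then $\alpha=p(Lp-1)$ and $\beta=(Lp-1)/p$, so both conditions hold.

If $p<1$, then $\alpha=mp^{-1/m}-L(1-p^2)$ and $\beta=mp^{1/m}>0$. Since $m^2-(Lp-1)^2=L(1-p)(L-2+Lp)$, we get
$$\alpha\beta-(Lp-1)^2=L(1-p)\Big[L-2+Lp-(1+p)\,mp^{1/m}\Big].$$
Concavity of $p^{1/m}$ gives $mp^{1/m}\le L-2+p$. The bracket is therefore at least $p(1-p)\ge0$. This proves (9).

The left side of (10) equals
$$(1+mp^2)\|a\|^2-2Lp\langle a,b\rangle+L\|b\|^2.$$
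Its minimum over $a$ is $\big(L-\frac{L^2p^2}{1+mp^2}\big)\|b\|^2=\chi(h)\|b\|^2$. ∎
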